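\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=red,urlcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\bfu{{\bf u}}
\def\bff{{\bf f}}
\def\calA{\mathcal A}
\def\calI{\mathcal I}
\def\calP{\mathcal P}
\def\calR{\mathcal R}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Best multi-step approximations with repeated shifts]
{Best Multi-step Approximations with Repeated Shifts for Fractional Powers
of SPD Matrices: the Exact Error Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

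\begin{document}

\begin{abstract}
We study solvers for $\calA^\alpha\bfu=\bff$, $0<\alpha<1$, with $\calA$ symmetric
and positive definite, that pass $n$ times through the same $k$ shifted systems.
The multi-step BURA method with equal exponents is of this kind. The best such solver
is given by the best uniform approximation of $t^\gamma$ on $[0,1]$ by real rational
functions $P/Q^n$ with $\deg Q\le k$ and $\deg P<nk+\beta$, where $\beta$ is a positive
integer and $\gamma=\beta-\alpha$. We prove that for fixed $n$ and $k\to\infty$ its
error is asymptotic to
\[
2\binom{2\nu}{\nu}4^{\gamma}\sin(\pi\alpha)\,e^{-2\pi\sqrt{\gamma\nu k}},
\qquad \nu=\lceil n/2\rceil .
\]
The case $n=1$ is Stahl's theorem, which the proof does not use. For every $k$ the best
approximation is unique, has negative poles, and is the same for $n=2\nu-1$ and
$n=2\nu$. We also show that for spectra in a given interval $[a,1]$, $a>0$, the two-step
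BURA method with equal exponents is matched at every eigenvalue by a one-step method
with half as many solves.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Let $\calA$ be a symmetric and positive definite (SPD) matrix, scaled to have its
spectrum in $(0,1]$, and let $0<\alpha<1$. When $\calA$ discretizes a second order
elliptic operator, the system
\begin{equation}\label{eq:system}
\calA^\alpha\bfu=\bff
\end{equation}
is the discrete form of a spectral fractional diffusion problem. Many methods for
\eqref{eq:system}, among them the quadratures of \cite{BP15}, amount to rational
approximation of a power function, see \cite{Hof20}. Harizanov, Lazarov, Margenov,
Marinov and Vutov \cite{HLMMV} choose an integer $\beta\ge1$, take the best uniform
rational approximation (BURA) $r$ of $t^{\beta-\alpha}$ on $[0,1]$, and compute
$\bfu_r=\calA^{-\beta}r(\calA)\bff$. With $\|{\bf v}\|_{\calA^s}^2={\bf v}^T\calA^s{\bf v}$,
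expansion in eigenvectors gives
\begin{equation}\label{eq:matrix-error}
\|\bfu_r-\bfu\|_{\calA^s}\le\max_{0\le t\le1}|t^{\beta-\alpha}-r(t)|\;
\|\bff\|_{\calA^{s-2\beta}},\qquad s\in\R,
\end{equation}
for any $r$ without poles on $[0,1]$. Each pole $-x$ of $r$ requires a solve with
$\calA+x\calI$.

The same paper introduces a multi-step method. Denote by $r^1_\alpha$ the BURA of type
$(k,k)$ of $t^{1-\alpha}$. One splits $\alpha=\alpha_1+\dots+\alpha_n$ and applies the
operators $\calA^{-1}r^1_{\alpha_i}(\calA)$ in succession. Equal exponents give
\begin{equation}\label{eq:multistep}
\bfu_n=\big(\calA^{-1}r^1_{\alpha/n}(\calA)\big)^n\,\bff .
\end{equation}
Here all steps use the same shifted matrices, so each factorization or multigrid
hierarchy is built only once. However, \eqref{eq:multistep} is just one way to combine
these solves. This leads to the question of the present paper: \emph{how accurate can a
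method be if it passes $n$ times through the same $k$ shifted systems?}

\subsection{The approximation problem under consideration}

Let $\calP_m$ be the space of real polynomials of degree at most $m$. Throughout,
$k,n\ge1$ and $\beta\ge0$ are integers, and
\[
\gamma=\beta-\alpha,\qquad \nu=\lceil n/2\rceil,\qquad J=[a,1],\quad 0\le a<1 .
\]
The value $\beta=0$ is allowed only if $a>0$. We consider the class
\[
\calR_n=\calR_n(k,\beta):=\big\{P/Q^n:\ P\in\calP_{nk+\beta-1},\ Q\in\calP_k,\
Q\ne0\text{ on }J\big\}.
\]
It increases with $n$ and with $k$, and $Q$ may have complex zeros. If $Q$ has $k$
distinct negative zeros $-x_j$, then partial fractions give
\begin{equation}\label{eq:scheme}
\bfu_r=\sum_{i=1}^{\beta}c_{0,i}\,\calA^{-i}\bff
+\sum_{j=1}^k\sum_{i=1}^n c_{j,i}\,(\calA+x_j\calI)^{-i}\bff .
\end{equation}
This takes $\beta$ solves with $\calA$ and $n$ passes, each consisting of $k$ independent
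solves. Conversely, every formula \eqref{eq:scheme} comes from an element of $\calR_n$.

\begin{definition}
For $\beta\ge1$ and $J=[0,1]$ we put
\[
E^{(n)}_\alpha(k;\beta):=\inf_{r\in\calR_n(k,\beta)}\ \max_{0\le t\le1}|t^{\gamma}-r(t)|,
\]
and we call a minimizer an \emph{$n$-pass BURA}.
\end{definition}

The one-pass BURA is the usual one of type $(k+\beta-1,k)$.

\subsection{Overview of existing results}

Three lines of work are related to this problem.

\begin{itemize}
\item[{\bf A1}] \emph{Unrestricted poles.} Root-exponential convergence was discovered by
Newman \cite{New64}, and the exponent for $t^\gamma$ was found by Ganelius \cite{Gan79}
and Vyacheslavov \cite{Vya80}. Stahl \cite{Sta93,Sta03} determined the constant:
\begin{equation}\label{eq:stahl}
\lim_{k\to\infty}e^{2\pi\sqrt{\gamma k}}E^{(1)}_\alpha(k;\beta)=4^{1+\gamma}\sin\pi\alpha .
\end{equation}
The error analysis of the BURA methods \cite{HLMMV,HLMMP} rests on this formula, which is
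the closest predecessor of our main theorem. The poles are studied in \cite{SS95}, and
their tapered exponential clustering is exploited in \cite{HHT23}. An optimal choice of
simple poles doubles the effective degree, see \cite{Factor2} for a recent account.

\item[{\bf A2}] \emph{A fixed number of poles of growing order.} Upper bounds for power
functions in this setting go back to Lungu, see \cite{RM19}. Approximation of the
exponential with a repeated pole is analyzed in \cite{XZ26}. Our regime is the opposite
one, since the order is fixed and the number of poles grows.

\item[{\bf A3}] \emph{Quadratures with multiple nodes.} Tur\'an \cite{Tur50} constructed
Gaussian rules with nodes of odd multiplicity, see the survey \cite{Mil01}. The special
role of odd multiplicities, as well as existence and uniqueness theorems, are known for
monosplines of least norm and for their analogues with totally positive kernels
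\cite{BL78,BD86,Bra86}. Our error functions are such monosplines for the kernel $1/(t+x)$,
which is singular at $t=x=0$. We know of no counterpart of \eqref{eq:stahl} for multiple
poles in this literature or elsewhere.
\end{itemize}

\subsection{Approach and contributions}

Our main result is Theorem \ref{th:main}. For fixed $\alpha$, $\beta\ge1$ and $n$,
\begin{equation}\label{eq:main}
\lim_{k\to\infty}e^{2\pi\sqrt{\gamma\nu k}}\,E^{(n)}_\alpha(k;\beta)
=2\binom{2\nu}{\nu}\,4^{\gamma}\sin\pi\alpha .
\end{equation}
Thus the ratio $E^{(n)}_\alpha(k;\beta)/E^{(1)}_\alpha(\nu k;\beta)$ tends to
$\frac12\binom{2\nu}{\nu}=1,3,10,35,\dots$, whatever $\alpha$ and $\beta$ are. For example,
three passes through $k$ shifts give asymptotically three times the error of one pass
through $2k$ shifts.

Section \ref{sec:structure} treats finite $k$. We show that the $n$-pass BURA is unique and
has the form \eqref{eq:scheme} with positive shifts, and that
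\begin{equation}\label{eq:chain}
E^{(1)}_\alpha(k;\beta)=E^{(2)}_\alpha(k;\beta)>E^{(3)}_\alpha(k;\beta)
=E^{(4)}_\alpha(k;\beta)>\cdots .
\end{equation}
For $a>0$ an even pass can be removed without increasing the error at any point of $J$.
This section adapts the ideas in A3. We give a direct proof by convexity, which covers
the singular endpoint and competitors with complex poles.

In Section \ref{sec:asymptotics} we prove \eqref{eq:main}, without using \eqref{eq:stahl}.
By \eqref{eq:chain}, for the upper bound we may use poles of even order. These need not
satisfy any orthogonality condition, so we can place them explicitly. The lower bound
combines duality with a local $L^{2\nu}$ inequality. In both bounds the binomial
coefficient arises as the mean value of $(2\cos y)^{2\nu}$.

Section \ref{sec:consequences} returns to \eqref{eq:system}. We compare the two-step method
with a one-step method of half the cost, find when repeated passes pay off asymptotically,
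and solve one case in closed form. All linear systems are assumed to be solved exactly.

\section{The best approximation with repeated shifts}\label{sec:structure}

\subsection{Interpolation with multiple poles}

Put $M=2\nu k+\beta$ and $c_\alpha=\pi^{-1}\sin\pi\alpha$. We start from
\begin{equation}\label{eq:stieltjes}
t^\gamma=c_\alpha\int_0^\infty\frac{t^\beta x^{-\alpha}}{t+x}\,dx,\qquad t>0 .
\end{equation}
A \emph{node polynomial} is a monic polynomial $\omega$ of degree $M$ with all zeros in
$J\setminus\{0\}$. Interpolation at multiple zeros is meant in the Hermite sense, and
$[\omega]$ denotes the divided difference at the zeros of $\omega$. The measure
\[
d\sigma(x)=c_\alpha\,\frac{x^\gamma\,dx}{|\omega(-x)|},\qquad x>0,
\]
has finite moments up to order $2\nu k-1$. For $Q\in\calP_k$ without zeros on $J$, the set
$X_Q=\calP_{M-1}/Q^{2\nu}$ is a Haar space of dimension $M$ on $J$, and $\calR_{2\nu}$ is
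the union of these spaces. Let $r_{\omega,Q}\in X_Q$ be the interpolant of $t^\gamma$ at the
zeros of $\omega$.

\begin{lemma}\label{l:error}
For $F\in\calP_{2\nu k-1}$ and $t\in J$,
\begin{align}
[\omega](t^\gamma F)&=-\int_0^\infty F(-x)\,d\sigma(x),\label{eq:dd}\\
t^\gamma-r_{\omega,Q}(t)&=\omega(t)\int_0^\infty
\Big(\frac{Q(-x)}{Q(t)}\Big)^{2\nu}\frac{d\sigma(x)}{t+x}.\label{eq:error}
\end{align}
\end{lemma}

\begin{proof}
Let $\Omega$ be monic with positive zeros and let $\deg F\le\deg\Omega-\beta-1$. The
function $t^\beta F(t)/(t+x)$ differs from $(-x)^\beta F(-x)/(t+x)$ by a polynomial in $t$
of degree at most $\deg\Omega-2$. Moreover, $[\Omega](t+x)^{-1}=-1/\Omega(-x)$. Hence
\eqref{eq:stieltjes} yields
\[
[\Omega](t^\gamma F)=(-1)^{\beta+1}c_\alpha\int_0^\infty\frac{F(-x)}{\Omega(-x)}\,x^\gamma dx .
\]
Since $\omega(-x)$ has the sign $(-1)^\beta$, the choice $\Omega=\omega$ gives
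\eqref{eq:dd}. Adding the node $t>0$ to $\omega$ and taking $F=Q^{2\nu}$, we get
\eqref{eq:error} from Newton's remainder formula. If $0\in J$, then $\gamma>0$ and the
case $t=0$ follows by continuity.
\end{proof}

The next lemma says that a single denominator minimizes the integral in \eqref{eq:error}
for all $t$ at once. For $\nu=1$ this is the familiar extremal property of multipoint Pad\'e
approximants of Markov functions, cf.\ \cite{GL78,Bra86}. For general $\nu$ the denominator
is Tur\'an's polynomial \cite{Tur50}.

\begin{lemma}\label{l:turan}
Up to a constant factor there is exactly one nonzero $T\in\calP_k$ with
\begin{equation}\label{eq:orth}
\int_0^\infty T(-x)^{2\nu-1}q(-x)\,d\sigma(x)=0\qquad\forall q\in\calP_{k-1}.
\end{equation}
It has $k$ distinct negative zeros, and $r_\omega:=r_{\omega,T}$ has the following
properties.
\begin{enumerate}
\item For all $t\in J$ and all $Q$ as above,
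$|t^\gamma-r_\omega(t)|\le|t^\gamma-r_{\omega,Q}(t)|$. The inequality is strict if
$\omega(t)\neq0$ and $Q/T$ is not constant.
\item The function $r_\omega$ is the only element of $\calR_{2\nu-1}$ that interpolates
$t^\gamma$ at the zeros of $\omega$. Each zero of $T$ is a pole of $r_\omega$ of order
exactly $2\nu-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A minimizer of $\int Q(-x)^{2\nu}(1+x)^{-1}d\sigma$ over $\{Q\in\calP_k:Q(1)=1\}$ exists.
The variations $Q+\varepsilon(1-t)q$ show that it satisfies \eqref{eq:orth}. Now let $T$
be any nonzero solution of \eqref{eq:orth}. If $T$ had fewer than $k$ sign changes on
$(-\infty,0)$, some $q\in\calP_{k-1}$ would make the integral in \eqref{eq:orth} positive.
So $T$ has $k$ distinct negative zeros.

Fix $t\in J$ and scale $Q$ so that $Q(t)=T(t)$. By convexity,
\[
Q(-x)^{2\nu}\ge T(-x)^{2\nu}+2\nu\,T(-x)^{2\nu-1}\big(Q(-x)-T(-x)\big),
\]
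with equality only where $Q(-x)=T(-x)$. We integrate against $d\sigma(x)/(t+x)$. The last
term drops out, because $(Q(-x)-T(-x))/(t+x)$ is a polynomial in $x$ of degree less than
$k$. In view of \eqref{eq:error} this proves (1), and also the uniqueness of $T$.

Let $P\in\calP_{M-1}$ interpolate $t^\gamma T^{2\nu-1}$ at the zeros of $\omega$. By
\eqref{eq:dd} and \eqref{eq:orth} we have $[\omega](t^iP)=0$ for $0\le i<k$. On
$\calP_{M-1}$ the functional $[\omega]$ returns the coefficient of $t^{M-1}$. Taking
$i=0,\dots,k-1$ in turn, we get $\deg P\le M-1-k$. Therefore
$r_\omega=P/T^{2\nu-1}\in\calR_{2\nu-1}$. Conversely, let
$\widetilde P/Q^{2\nu-1}\in\calR_{2\nu-1}$ be an interpolant. For $q\in\calP_{k-1}$ we have
$\deg(q\widetilde P)\le M-2$, so $[\omega](t^\gamma qQ^{2\nu-1})=0$. Thus $Q$ satisfies
\eqref{eq:orth}, and the interpolant is $r_\omega$.

Finally, suppose that $T=(t+x_1)T_1$ and $P=(t+x_1)P_1$. Then $P_1T_1$ has degree at most
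$M-3$ and interpolates $t^\gamma T^{2\nu-2}T_1^2$. Hence
$[\omega](t^\gamma T^{2\nu-2}T_1^2)=0$, which contradicts \eqref{eq:dd}.
\end{proof}

\subsection{Uniqueness and the role of parity}

We say that a function \emph{equioscillates} at $m$ points if it attains its maximum modulus
at these points with alternating signs.

\begin{theorem}\label{th:structure}
Let $W$ be positive and continuous on $J$. The minimum of
$\max_J W(t)|t^\gamma-r(t)|$ over $r\in\calR_n$ is attained by exactly one function, which
is the same for $n=2\nu-1$ and $n=2\nu$. Its finite poles are $k$ distinct negative points,
each of order $2\nu-1$. It is the only element of $\calR_{2\nu-1}$ whose weighted error
equioscillates at $M+1$ points. In particular, \eqref{eq:chain} holds.
\end{theorem}

\begin{proof}
By Chebyshev's theorem, the weighted error of the best approximation from $X_Q$
equioscillates at $M+1$ points. So this approximation is some $r_{\omega,Q}$. By Lemma
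\ref{l:turan}(1), there is a minimizing sequence in $\calR_{2\nu}$ that consists of
functions $r_\omega$. Write them as $P_m/T_m^{2\nu}$ with $T_m(1)=1$. The coefficients of
$T_m$ are positive, and $|P_m|\le CT_m^{2\nu}\le C$ on $J$. Along a subsequence, $P_m\to P$
and $T_m\to Q$, where $Q>0$ on $(0,1]$. If $a=0$ and $Q$ vanishes to order $j$ at $0$, then
$|P|\le CQ^{2\nu}$ allows us to cancel $t^{2\nu j}$. Thus a minimizer
$r^*\in\calR_{2\nu}$ exists.

As the best approximation from its own space $X_Q$, the function $r^*$ equals some
$r_{\omega,Q}$, and its weighted error equioscillates at $M+1$ points. The strict inequality
in Lemma \ref{l:turan}(1) forces $r^*=r_\omega$. So $r^*$ lies in $\calR_{2\nu-1}$ and has
the stated poles.

Now let $r\in\calR_{2\nu-1}$ be any function whose weighted error equioscillates at points
$\eta_0<\dots<\eta_M$, with modulus $E$. Choose one zero of the error in each interval
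$(\eta_{i-1},\eta_i)$, and let $\omega$ have these zeros. By Lemma \ref{l:turan}(2),
$r=r_\omega=r_{\omega,T}$. Suppose that $Q/T$ is not constant. By \eqref{eq:error} and Lemma
\ref{l:turan}(1), the weighted error of $r_{\omega,Q}$ alternates in sign at the $\eta_i$,
with moduli larger than $E$. By de la Vall\'ee Poussin's theorem, every element of $X_Q$
then has error larger than $E$. In $X_T$ the function $r$ is the unique best approximation.
Hence $r$ is the unique minimizer in $\calR_{2\nu}$.

The inequalities in \eqref{eq:chain} are strict because the unique minimizer in
$\calR_{2\nu+1}$ has $k$ poles of order $2\nu+1$, and so does not belong to $\calR_{2\nu}$.
\end{proof}

\begin{theorem}\label{th:pointwise}
Let $a>0$. For every $r\in\calR_{2\nu}$ there is $\widetilde r\in\calR_{2\nu-1}$, with $k$
distinct negative poles, such that
\[
|t^\gamma-\widetilde r(t)|\le|t^\gamma-r(t)|\qquad\forall t\in[a,1].
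\]
\end{theorem}

\begin{proof}
Let $r\in X_Q$ and $\varepsilon>0$. The best approximation from $X_Q$ for the weight
$(|t^\gamma-r|+\varepsilon)^{-1}$ is some $r_{\omega_\varepsilon,Q}$, and its weighted error
is at most $1$. Hence
$|t^\gamma-r_{\omega_\varepsilon,Q}|\le|t^\gamma-r|+\varepsilon$ on $J$. Along a sequence
$\varepsilon\to0$ the polynomials $\omega_\varepsilon$ tend to a node polynomial $\omega$.
Since $a>0$, the right-hand side of \eqref{eq:error} is continuous in $\omega$. Therefore
$|t^\gamma-r_{\omega,Q}|\le|t^\gamma-r|$, and we may take $\widetilde r=r_\omega$.
\end{proof}

\section{Asymptotic error of the $n$-pass BURA of $t^{\beta-\alpha}$}\label{sec:asymptotics}

\subsection{The main theorem and a change of variable}

\begin{theorem}\label{th:main}
Fix $0<\alpha<1$ and integers $\beta,n\ge1$. With $\gamma=\beta-\alpha$ and
$\nu=\lceil n/2\rceil$,
\[
E^{(n)}_\alpha(k;\beta)=\big(1+o(1)\big)\,2\binom{2\nu}{\nu}4^\gamma\sin(\pi\alpha)\,
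e^{-2\pi\sqrt{\gamma\nu k}},\qquad k\to\infty .
\]
\end{theorem}

By Theorem \ref{th:structure} we may take $n=2\nu$. We write $E=E^{(n)}_\alpha(k;\beta)$ and
\[
L=\pi\sqrt{\nu k/\gamma},\qquad K=L^{1/3},
\]
so that the exponential in the theorem is $e^{-2\gamma L}$. Constants $C$ depend only on
$\alpha$, $\beta$ and $\nu$, unless a subscript indicates otherwise.

We use the strips $\Sigma=\{|\im w|<\pi/2\}$ and $\Sigma_+=\{0<\im w<\pi/2\}$, and the map
\[
z(w)=-1/\sinh^2w .
\]
It sends $u\in\R\setminus\{0\}$ to the negative axis, and $y+i\pi/2$ to
$1/\cosh^2y\in(0,1]$. The function $b(w)=\tanh(w/2)$ is odd and maps $\Sigma$ onto the unit
disk. It has modulus one on $\partial\Sigma$ and satisfies $b(w+i\pi)=1/b(w)$. To points
$u_1,\dots,u_m>0$, that is, to the shifts $x_j=1/\sinh^2u_j$, we attach the even Blaschke
product
\begin{equation}\label{eq:B}
B(w)=\prod_{j=1}^m b(w-u_j)\,b(w+u_j).
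\end{equation}
Put $G(u)=-\ln|b(u)|$ for real $u$. Then $G'(u)=-1/\sinh u$. Termwise integration of
$\ln|b(u+iy)|=-2\sum_{l\ge1\text{ odd}}l^{-1}e^{-l|u|}\cos ly$ gives, for $|y|\le\pi/2$,
\begin{equation}\label{eq:integrals}
\int_\R\ln|b(u+iy)|\,du=-\pi\Big(\frac\pi2-|y|\Big),\qquad
\int_\R G(u)e^{-i\xi u}du=\frac{\pi}{\xi}\tanh\frac{\pi\xi}{2}.
\end{equation}
In particular, $\int_\R G=\pi^2/2$.

\subsection{The upper bound}

We first evaluate a Blaschke product whose zeros are dense and almost equally spaced.

\begin{lemma}\label{l:lattice}
Let $\rho:\R\to[\varrho,\infty)$, $\varrho>0$, have Lipschitz constant at most $C_0$. Put
$\phi(u)=\int_0^u\rho$ and define $v_j$ by $\phi(v_j)=j+\frac12$, $j\in\Z$. Then
\[
\prod_{j\in\Z}|b(u-v_j)|=2|\cos\pi\phi(u)|\,\exp\big(-(G*\rho)(u)+o(1)\big)
\]
as $\varrho\to\infty$ with $C_0$ fixed, uniformly in $\rho$ and in $u\in\R$.
\end{lemma}

\begin{proof}
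Fix $u\notin\{v_j\}$, and put $\tau_0=\phi(u)$ and $\rho_0=\rho(u)$. The function
\[
H(\tau)=G\big(\phi^{-1}(\tau)-u\big)-G\big((\tau-\tau_0)/\rho_0\big)
\]
extends continuously to $\tau_0$, and $|\sum_jH(j+\frac12)-\int_\R H|$ is at most the total
variation of $H$. With $\psi(\xi)=(\phi(u+\xi)-\tau_0)/\rho_0$, this variation equals
\[
\int_\R\Big|\frac1{\sinh\xi}-\frac{\psi'(\xi)}{\sinh\psi(\xi)}\Big|\,d\xi .
\]
We have $|\psi'(\xi)-1|\le C_0|\xi|/\varrho$. So for fixed $X$ the integrand is
$O(1/\varrho)$ on $|\xi|\le X$. Since $\psi$ increases, the rest of the integral is at most
$2G(X)+G(\psi(X))+G(\psi(-X))$. Letting $\varrho\to\infty$ and then $X\to\infty$, we see
that the variation is $o(1)$. Consequently,
\[
\sum_jG(v_j-u)-(G*\rho)(u)
=\sum_jG\Big(\frac{j+\frac12-\tau_0}{\rho_0}\Big)-\frac{\pi^2}{2}\rho_0+o(1).
\]
The sum on the right is $1$-periodic in $\tau_0$. By \eqref{eq:integrals} its mean is
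$\pi^2\rho_0/2$, and its other Fourier coefficients are
$(-1)^l\tanh(\pi^2|l|\rho_0)/(2|l|)$. The function $-\ln|2\cos\pi\tau_0|$ has mean zero and
coefficients $(-1)^l/(2|l|)$. The moduli of the differences have sum
$O(e^{-2\pi^2\rho_0})$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}]
\emph{Step 1: the poles.} We use the tapered density familiar from \cite{Gan79,HHT23},
reinforced at both ends. Put $\ell=L-L^{-1/4}$ and $\theta=2\gamma/(\pi^2\nu)$, so that
$k=\theta L^2/2$. Apply Lemma \ref{l:lattice} to the even function
\[
\rho(u)=\theta\big(\max\{\ell-|u|,K\}+\max\{2K-|u|,0\}\big).
\]
Let $u_1,\dots,u_m$ be the points $v_j$ in $(0,\ell+2K]$, and define $B$ by \eqref{eq:B}.
For large $k$,
\[
m\le\theta\ell^2/2+O(K^2)=k-\theta L^{3/4}+O(L^{2/3})\le k .
\]
For $0\le u\le\ell+K$ the factors with $|v_j|>\ell+2K$ have product $1-O(Ke^{-K})$. So the
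formula of Lemma \ref{l:lattice} holds there for $|B(u)|$. Since $2\nu\theta\int G=2\gamma$,
\[
2\nu\,(G*\rho)(u)\ge
\begin{cases}
2\gamma K, & u\in\R,\\
2\gamma(\ell-u+K)-C, & 0\le u\le K,\\
2\gamma(\ell-u)-o(1), & u\ge K .
\end{cases}
\]
The second line uses $G*\rho=\frac{\pi^2}2\rho+O(1)$. The third uses the evenness of $G$ and
$\rho(v)\ge\theta(\ell-v)-2\theta\max\{-v,0\}$. Hence $B=o(1)$ on $[0,\ell+K]$, and
\begin{equation}\label{eq:Bbound}
e^{2\gamma(L-u)}B(u)^{2\nu}\le
\begin{cases}
o(1), & 0\le u\le K,\\
(1+o(1))\,(2\cos\pi\phi(u))^{2\nu}, & K\le u\le\ell+K,
\end{cases}
\end{equation}
uniformly in $u$.

\emph{Step 2: the approximant.} The function $F=b^{2\beta-1}B^{2\nu}$ is odd and rational in
$e^w$, and $F(w+i\pi)=1/F(w)$. Therefore $(1/F-F)/\sinh w$ is even and $i\pi$-periodic. It
equals $R(z(w))$ for a real rational function $R$. The poles of $R$ are the points $-x_j$,
of order $2\nu$, and $\infty$, of order $\beta$. Thus $RQ^{2\nu}\in\calP_{2\nu m+\beta}$,
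where $Q(t)=\prod_{j}(t+x_j)$. Moreover,
\[
|R(t)|\le2\sqrt t\quad(0\le t\le1),\qquad
R(-x)=\sqrt x\;\frac{1-F(u)^2}{F(u)}\quad\Big(x=\frac1{\sinh^2u},\ u>0\Big).
\]
With $x_0=1/\sinh^2(\ell+K)$ define
\[
r(t)=c_\alpha\int_{x_0}^\infty\Big[t^\beta-(-x)^\beta\frac{R(t)}{R(-x)}\Big]
\frac{x^{-\alpha}dx}{t+x}
+c_\alpha\int_0^{x_0}\big[t^\beta-(-x)^\beta\big]\frac{x^{-\alpha}dx}{t+x}.
\]
Both brackets vanish at $t=-x$. So both integrands lie in the finite-dimensional space
$X_Q$, and hence $r\in X_Q\subset\calR_{2\nu}$. Subtracting from \eqref{eq:stieltjes} and
substituting $x=1/\sinh^2u$, we get for $0<t\le1$
\begin{equation}\label{eq:upper}
|t^\gamma-r(t)|\le2c_\alpha\int_0^{\ell+K}
\frac{\kappa_t(u)\,F(u)\,du}{(1-F(u)^2)\sinh^{2\gamma}u}+\frac{c_\alpha x_0^\gamma}{\gamma},
\qquad\kappa_t(u)=\frac{2\sqrt t\,\cosh u}{1+t\sinh^2u}.
\end{equation}

\emph{Step 3: the error.} All estimates in this step are uniform in $t$. The last term in
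\eqref{eq:upper} is $o(e^{-2\gamma L})$, and $1-F^2=1-o(1)$ in the integral. On $(0,1]$ the
integrand is at most $Cu^{2\alpha-1}B^{2\nu}$. On $[1,K]$ it is at most
$C\kappa_te^{-2\gamma u}B^{2\nu}$, and $\int_0^\infty\kappa_t=\pi$. By \eqref{eq:Bbound} these
two intervals contribute $o(e^{-2\gamma L})$.

For $u\ge K$ we have $F\le B^{2\nu}$ and
$\sinh^{-2\gamma}u=(4^\gamma+o(1))e^{-2\gamma u}$. Also
$\kappa_t(u)=(1+o(1))\sech(u-s)$ with $s=\ln(2/\sqrt t)$. The function
$(2\cos\pi\phi)^{2\nu}$ equals $\binom{2\nu}{\nu}$ plus a combination of $e^{2\pi il\phi}$,
$0<|l|\le\nu$. Since $\phi'=\rho\ge\theta K$ and $\rho'$ is bounded, integration by parts
gives
\[
\int_\R\sech(u-s)\,(2\cos\pi\phi(u))^{2\nu}du=\pi\binom{2\nu}{\nu}+O(1/K).
\]
Together with \eqref{eq:Bbound} and \eqref{eq:upper} this yields
$E\le(1+o(1))\,2\pi c_\alpha4^\gamma\binom{2\nu}{\nu}e^{-2\gamma L}$.
\end{proof}

\subsection{The lower bound}

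Now let $r$ be the $n$-pass BURA. By Theorem \ref{th:structure} its poles are
$-1/\sinh^2u_j$ with $u_1,\dots,u_k>0$. Define $B$ by \eqref{eq:B} and put
\[
D=b^{\beta+1}B,\qquad V(w)=\big(2\cosh(w/2)\big)^{-2\gamma/\nu},\qquad Y=VD .
\]
Then $D$ is a product of $2k+\beta+1$ real translates of $b$. For real $u$,
\begin{equation}\label{eq:V}
V(u)^{2\nu}=e^{-2\gamma|u|}\big(1+e^{-|u|}\big)^{-4\gamma}\le4^{-\gamma}|\sinh u|^{-2\gamma},
\end{equation}
and $V(u)\le|V(u+iy)|\le CV(u)$ for $|y|\le\pi/2$.

Testing the error against a Blaschke product built from the poles is a classical device,
see \cite{And88}. To keep the exact constant, we use a test function that concentrates
near a discrete subset of $[0,1]$.

\begin{lemma}\label{l:dual}
Let $0<\lambda<1$. For a bounded interval $I\subset\R$ put
$h(w)=\pi^{-1/2}\int_Ie^{-(w-v)^2}dv$. Then, with $C_\lambda$ independent of $I$ and $k$,
\[
2\lambda\,4^\gamma\sin(\pi\alpha)\int_\R\frac{Y(u)^{2\nu}\,h(u)}{1+D(u)^{4\nu}}\,du
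\le\big(|I|+C_\lambda\big)E .
\]
\end{lemma}

\begin{proof}
The derivative $h'$ is a difference of two Gaussians, so
$\int_\R|h(y+i\pi/2)-h(y)|\,dy\le C$. Let $\Phi$ be analytic in $\Sigma_+$, and bounded and
continuous on its closure. Cauchy's theorem for $\Phi h$ gives
\begin{equation}\label{eq:shift}
\Big|\int_\R\Phi(u)h(u)\,du-\int_\R\Phi(y+\tfrac{i\pi}2)h(y)\,dy\Big|
\le C\sup_y|\Phi(y+\tfrac{i\pi}2)| .
\end{equation}
In $\Sigma_+$ the function $i/\sinh w$ has positive real part. Using the principal power,
put
\[
e(w)=(i/\sinh w)^{2\gamma}-r(z(w)).
\]
On the upper edge $e$ is real and $|e|\le E$. On the real axis, away from $0$ and the
$\pm u_j$, we have $\im e(u)=\sgn(u)\sin(\pi\gamma)|\sinh u|^{-2\gamma}$.

Let $\zeta=\lambda D^{2\nu}/b$. Then $|\zeta|\le\lambda$ on the closed strip, and
$u\zeta(u)\ge0$ on $\R$. The function $\zeta$ vanishes to order $2\nu$ at $\pm u_j$ and to
order at least $2\beta+1$ at $0$. These zeros cancel the singularities of $e$. Hence
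\eqref{eq:shift} applies to
\[
\Phi_1=\frac{e\,\zeta}{1+\zeta^2},\qquad\Phi_2=\frac{1-\zeta^2}{1+\zeta^2}.
\]
On the upper edge $|\Phi_1|\le C_\lambda E$, $|\Phi_2|\le C_\lambda$, and
\[
|\im\Phi_1|\le E\,\frac{(1-|\zeta|^2)\,|\im\zeta|}{|1+\zeta^2|^2}
\le\frac E2\,\frac{1-|\zeta|^4}{|1+\zeta^2|^2}=\frac E2\re\Phi_2 .
\]
On the real axis $\Phi_2\le1$, and $\int_\R h=|I|$. We apply \eqref{eq:shift} first to
$\Phi_1$ and then to $\Phi_2$. Since $|\sin\pi\gamma|=\sin\pi\alpha$, this gives
\[
\sin(\pi\alpha)\int_\R|\sinh u|^{-2\gamma}\frac{|\zeta|}{1+\zeta^2}\,h\,du
=\Big|\int_\R h\im\Phi_1\,du\Big|\le\frac E2\big(|I|+C_\lambda\big).
\]
On $\R$ we have $\lambda D^{2\nu}\le|\zeta|\le1$, and therefore
$|\zeta|/(1+\zeta^2)\ge\lambda D^{2\nu}/(1+D^{4\nu})$. It remains to use \eqref{eq:V}.
\end{proof}

The next lemma is a local form of the classical fact that Chebyshev polynomials are
extremal in every $L^p$ with the Chebyshev weight \cite{Ber30}. It supplies the binomial
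coefficient. Denote by $\mu_{w_0}$ the harmonic measure of $\Sigma_+$ at $w_0=u+i\eta$. The
upper edge has measure $2\eta/\pi$.

\begin{lemma}\label{l:local}
Let $g$ and $\Psi$ be analytic in $\Sigma_+$, and bounded and continuous on its closure,
with $|\Psi|\le1$. Suppose that on $\R$ we have $|\Psi|=1$ and $g/\Psi$ is real. Then for
$w_0=u+i\eta\in\Sigma_+$,
\[
\binom{2\nu}{\nu}|g(w_0)|^{2\nu}\le\Big(1+C\big(|\Psi(w_0)|+\sqrt\eta\,\big)\Big)
\int_{\partial\Sigma_+}|g|^{2\nu}\,d\mu_{w_0}.
\]
\end{lemma}

\begin{proof}
Multiplying $g$ and $\Psi$ by the same unimodular constant, we may assume $g(w_0)\ge0$.
Write $\mu=\mu_{w_0}$ and $\delta=|\Psi(w_0)|+\sqrt\eta$, and let $\|g\|$ be the norm in
$L^{2\nu}(\mu)$. Then $g(w_0)\le\|g\|$, and the integral of $|g|$ over the upper edge is at
most $\sqrt\eta\,\|g\|$.

On $\R$ the function $\chi=\Psi+\Psi^{-1}$ is real, and the binomial formula gives
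\[
(g/\Psi)\,\chi^{2\nu-1}=\re\big(g\,q_1(\Psi)\big),\qquad\chi^{2\nu}=\re q_2(\Psi),
\]
where
\[
q_1(\Psi)=2\sum_{j=0}^{\nu-1}\binom{2\nu-1}{\nu+j}\Psi^{2j},\qquad
q_2(\Psi)=\binom{2\nu}{\nu}+2\sum_{j=1}^{\nu}\binom{2\nu}{\nu+j}\Psi^{2j}.
\]
Note that $q_1(0)=q_2(0)=\binom{2\nu}{\nu}$. The measure $\mu$ reproduces the values of
$gq_1(\Psi)$ and $q_2(\Psi)$ at $w_0$. After estimating the integrals over the upper edge,
we obtain
\[
\int_\R(g/\Psi)\chi^{2\nu-1}d\mu\ge\binom{2\nu}{\nu}g(w_0)-C\delta\|g\|,\qquad
\int_\R\chi^{2\nu}d\mu\le\binom{2\nu}{\nu}+C\delta .
\]
By H\"older's inequality the first integral is at most
$\|g\|\,(\int_\R\chi^{2\nu}d\mu)^{1-1/(2\nu)}$. Hence
$\binom{2\nu}{\nu}^{1/(2\nu)}g(w_0)\le(1+C\delta)\|g\|$, as required.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:main}]
In this proof $\ell=L-K$, and $\langle\cdot\rangle$ denotes the mean over
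$u\in[-\ell,\ell]$. Fix $0<\eta<1$.

\emph{Step 1: the mean of $Y^{2\nu}$.} Lemma \ref{l:dual} with $\lambda=\frac12$ and
$I=[u,u+1]$ gives
\begin{equation}\label{eq:unit}
\int_u^{u+1}Y(v)^{2\nu}dv\le CE\qquad\forall u\in\R .
\end{equation}
We already know that $E\le Ce^{-2\gamma L}$. By \eqref{eq:V} it follows that
$\int_u^{u+1}D^{2\nu}\le Ce^{-2\gamma K}$ for $|u|\le\ell$. The translates $D(u+\cdot)$ with
$|u|\le\ell$ form a normal family in $\Sigma$. Every limit of such translates as
$k\to\infty$ vanishes on $[0,1]$, and hence identically. Therefore
\begin{equation}\label{eq:small}
\max_{|u|\le\ell}\Big(|D(u)|+|D(u+i\eta-\tfrac{i\pi}2)|\Big)=o(1).
\end{equation}
Next we apply Lemma \ref{l:dual} with $I=[-\ell,\ell]$. By \eqref{eq:unit},
$\int_I(1-h)Y^{2\nu}\le CE$. Using \eqref{eq:small}, and letting $\lambda\to1$ after
$k\to\infty$, we conclude that
\begin{equation}\label{eq:mean}
2\cdot4^\gamma\sin(\pi\alpha)\,\langle Y^{2\nu}\rangle\le(1+o(1))\,E .
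\end{equation}

\emph{Step 2: leaving the real axis.} Put $\Psi(w)=D(w-i\pi/2)$ and $g=Y\Psi$. These
functions satisfy the assumptions of Lemma \ref{l:local}. For real $v$,
\[
|g(v)|=|Y(v)|,\qquad|g(v+\tfrac{i\pi}2)|=|V(v+\tfrac{i\pi}2)|\,|D(v)|\le C|Y(v)| .
\]
On the two edges, $\mu_{u+i\eta}$ has densities that depend only on $v-u$ and $\eta$ and
decay exponentially in $|v-u|$. Their masses are $1-2\eta/\pi$ and $2\eta/\pi$. Hence
\[
\Big\langle\int|g|^{2\nu}d\mu_{u+i\eta}\Big\rangle
\le(1+C\eta)\langle Y^{2\nu}\rangle+C_\eta E/\ell ,
\]
where the last term accounts for $|v|>\ell$ by means of \eqref{eq:unit}. Now Lemma
\ref{l:local}, \eqref{eq:small} and \eqref{eq:mean} give
\begin{equation}\label{eq:lifted}
2\binom{2\nu}{\nu}4^\gamma\sin(\pi\alpha)\,\big\langle|g(u+i\eta)|^{2\nu}\big\rangle
\le\big(1+C\sqrt\eta+o(1)\big)E .
\end{equation}

\emph{Step 3: counting the zeros.} By \eqref{eq:integrals}, each factor of $D$ contributes
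$-\pi(\frac\pi2-\eta)-\pi\eta=-\pi^2/2$ to $\int_\R\ln|(D\Psi)(u+i\eta)|\,du$. Since
$|D\Psi|\le1$, restricting the integral to $[-\ell,\ell]$ can only increase it. With
\eqref{eq:V} and $\pi^2\nu k=\gamma L^2$ we get
\[
\big\langle\ln|g(u+i\eta)|^{2\nu}\big\rangle
\ge-\frac{\nu\pi^2(2k+\beta+1)+2\gamma\ell^2+C}{2\ell}
=-2\gamma L-\frac{\gamma K^2+O(1)}{\ell}.
\]
The last fraction tends to zero. By Jensen's inequality,
$\langle|g(u+i\eta)|^{2\nu}\rangle\ge(1-o(1))e^{-2\gamma L}$. We insert this in
\eqref{eq:lifted}, let $k\to\infty$, and then let $\eta\to0$.
\end{proof}

\section{Consequences for the multi-step BURA method}\label{sec:consequences}

\subsection{The two-step method}

For $n=2$, formula \eqref{eq:multistep} takes $2k+2$ solves.

\begin{corollary}\label{c:two-step}
Let $0<a<1$. There are shifts $x_0,\dots,x_k>0$ and real numbers $c_0,\dots,c_k$, depending
only on $\alpha$, $k$ and $a$, such that
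\[
\Big\|\sum_{j=0}^kc_j(\calA+x_j\calI)^{-1}\bff-\bfu\Big\|_{\calA^s}
\le\|\bfu_2-\bfu\|_{\calA^s}
\]
for every SPD matrix $\calA$ with spectrum in $[a,1]$, every $\bff$, and every $s\in\R$.
\end{corollary}

\begin{proof}
The function $(r^1_{\alpha/2}(t)/t)^2$ belongs to $\calR_2(k+1,0)$ on $[a,1]$. Apply Theorem
\ref{th:pointwise} and expand $\bff$ in eigenvectors of $\calA$.
\end{proof}

\begin{remark}
In \cite{HLMMV} an advantage of unequal exponents is reported for $k=5,7$. For fixed $a$ and
large $k$, however, the equal splitting is more accurate on $[a,1]$ than any fixed unequal
one. Indeed, put $E_i=E^{(1)}_{\alpha_i}(k;1)$. Then $r^1_{\alpha_i}(1)=1-E_i$ by
\cite[Lemma 2.1]{SS95}. Consequently,
\[
E_1+E_2-E_1E_2\le\max_{a\le t\le1}
\big|t^{-1}r^1_{\alpha_1}(t)r^1_{\alpha_2}(t)-t^{1-\alpha}\big|
\le a^{-1}(E_1+E_2+E_1E_2).
\]
If $\alpha_1\ne\alpha_2$, then $E^{(1)}_{\alpha/2}(k;1)=o(E_1+E_2)$ by \eqref{eq:stahl}.
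Thus Corollary \ref{c:two-step} concerns the asymptotically best of the two-step methods.
\end{remark}

\subsection{Accuracy and cost of repeated passes}

By \eqref{eq:matrix-error}, the $n$-pass BURA with $\beta=1$ satisfies
\[
\|\bfu_r-\bfu\|_{\calA}\le E^{(n)}_\alpha(k;1)\,\|\bff\|_{\calA^{-1}} .
\]
Unlike the corresponding bound for \eqref{eq:multistep} in \cite{HLMMV}, this estimate does
not involve the condition number of $\calA$.

Suppose that a solve costs one unit and that the set-up for each shift costs $\vartheta\ge0$
units. Then \eqref{eq:scheme} costs $(\vartheta+n)k+O(1)$ units.

\begin{corollary}\label{c:cost}
Fix $\alpha$, $\beta\ge1$, $n$ and $\vartheta$, and let $C_\nu$ be the right-hand side of
\eqref{eq:main}. As $\varepsilon\to0$, the least $k$ with
$E^{(n)}_\alpha(k;\beta)\le\varepsilon$ is
\[
k=\frac{\ln^2(C_\nu/\varepsilon)}{4\pi^2\gamma\nu}+o\big(\ln(1/\varepsilon)\big).
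\]
The cost of the $n$-pass BURA, divided by that of the one-pass BURA with the same
tolerance, tends to $(\vartheta+n)/(\nu(\vartheta+1))$. For odd $n\ge3$ this limit is less
than one if and only if $\vartheta>1$.
\end{corollary}

\begin{proof}
By Theorem \ref{th:main}, the least such $k$ satisfies
$2\pi\sqrt{\gamma\nu k}=\ln(C_\nu/\varepsilon)+o(1)$. This gives the first two statements.
For $n=2\nu-1$ we have $\nu(\vartheta+1)-(\vartheta+n)=(\nu-1)(\vartheta-1)$.
\end{proof}

For example, at high accuracy three passes need about half as many set-ups as one pass, and
about $3/2$ times as many solves.

\subsection{An explicit case}

Take $\alpha=\frac12$, $\beta=0$, $a>0$ and $W(t)=\sqrt t$, so that we minimize the relative
error. The best element $Z$ of $\calR_1$ is Zolotarev's approximation of $t^{-1/2}$. Denote
its error by $\delta<1$. Let $p$ be the odd polynomial of degree at most $2\nu-1$ that best
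approximates $1$ on $[1-\delta,1+\delta]$.

\begin{corollary}\label{c:explicit}
The best relative approximation of $t^{-1/2}$ on $[a,1]$ from $\calR_n(k,0)$ is
$t^{-1/2}p\big(\sqrt t\,Z(t)\big)$.
\end{corollary}

\begin{proof}
This function is a combination of $Z(tZ^2)^j$, $0\le j<\nu$, so it lies in
$\calR_{2\nu-1}(k,0)$. The function $1-p$ equioscillates at $\nu+1$ points. Both endpoints
are among them, since $p'$ has at most $\nu-1$ positive zeros. By Theorem
\ref{th:structure}, $\sqrt t\,Z(t)$ travels $2k$ times from one end of
$[1-\delta,1+\delta]$ to the other. Hence $1-p(\sqrt t\,Z)$ equioscillates at $2\nu k+1$
points, and Theorem \ref{th:structure} applies.
\end{proof}

The counting argument is the one used for compositions of Zolotarev functions, see
\cite{NF16}. For $n=3$ we find
\[
p(y)=\frac{y\,(3+\delta^2-y^2)}{(1+\delta^2/3)^{3/2}+1-\delta^2},
\]
and the error is $\frac34\delta^2+O(\delta^4)$. This is one optimally scaled Newton--Schulz
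step. By Corollary \ref{c:explicit}, no other choice of $k$ shifts and coefficients gives a
smaller maximal relative error on $[a,1]$ with three or four passes.

\section{Concluding remarks}

We have determined the asymptotic accuracy of the best scheme \eqref{eq:scheme} for any
fixed number of passes. An even pass adds nothing, for every $k$. Each further pair of
passes is asymptotically worth $k$ new shifts, at the price of the factor
$\frac12\binom{2\nu}{\nu}$ in the error.

Three questions remain open. We do not know the constant when different shifts are used
different numbers of times. We have not studied the sensitivity of \eqref{eq:scheme} to
inexact solves. Finally, no computations are reported here. The proof of Theorem
\ref{th:structure} suggests a Remez-type method, since for given nodes the optimal
denominator solves a convex problem, but its convergence is still to be analyzed.

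\begin{thebibliography}{99}

\bibitem{And88}
J.-E. Andersson.
Rational approximation to functions like $x^\alpha$ in integral norms.
{\em Anal. Math.}, 14:11--25, 1988.

\bibitem{BL78}
R.~B. Barrar and H.~L. Loeb.
On monosplines with odd multiplicity of least norm.
{\em J. Analyse Math.}, 33:12--38, 1978.

\bibitem{Ber30}
S.~Bernstein.
Sur les polynomes orthogonaux relatifs \`a un segment fini.
{\em J. Math. Pures Appl.}, 9:127--177, 1930.

\bibitem{BP15}
A.~Bonito and J.~Pasciak.
Numerical approximation of fractional powers of elliptic operators.
{\em Math. Comp.}, 84(295):2083--2110, 2015.

\bibitem{Bra86}
D.~Braess.
{\em Nonlinear Approximation Theory}. Springer, Berlin, 1986.

\bibitem{BD86}
D.~Braess and N.~Dyn.
On the uniqueness of generalized monosplines of least $L_p$-norm.
{\em Constr. Approx.}, 2:79--99, 1986.

\bibitem{Gan79}
T.~Ganelius.
Rational approximation to $x^\alpha$ on $[0,1]$.
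{\em Anal. Math.}, 5:19--33, 1979.

\bibitem{GL78}
A.~A. Gonchar and G.~L\'opez Lagomasino.
On Markov's theorem for multipoint Pad\'e approximants.
{\em Math. USSR Sb.}, 34:449--459, 1978.

\bibitem{HLMMP}
S.~Harizanov, R.~Lazarov, S.~Margenov, P.~Marinov, and J.~Pasciak.
Analysis of numerical methods for spectral fractional elliptic equations based on the best
uniform rational approximation.
{\em J. Comput. Phys.}, 408:109285, 2020.

\bibitem{HLMMV}
S.~Harizanov, R.~Lazarov, S.~Margenov, P.~Marinov, and Y.~Vutov.
Optimal solvers for linear systems with fractional powers of sparse SPD matrices.
{\em Numer. Linear Algebra Appl.}, 25(5):e2167, 2018. arXiv:1612.04846.

\bibitem{HHT23}
A.~Herremans, D.~Huybrechs, and L.~N. Trefethen.
Resolution of singularities by rational functions.
{\em SIAM J. Numer. Anal.}, 61:2580--2600, 2023.

\bibitem{Hof20}
C.~Hofreither.
A unified view of some numerical methods for fractional diffusion.
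{\em Comput. Math. Appl.}, 80(2):332--350, 2020.

\bibitem{Mil01}
G.~V. Milovanovi\'c.
Quadratures with multiple nodes, power orthogonality, and moment-preserving spline
approximation.
{\em J. Comput. Appl. Math.}, 127:267--286, 2001.

\bibitem{NF16}
Y.~Nakatsukasa and R.~W. Freund.
Computing fundamental matrix decompositions accurately via the matrix sign function in two
iterations: the power of Zolotarev's functions.
{\em SIAM Rev.}, 58:461--493, 2016.

\bibitem{New64}
D.~J. Newman.
Rational approximation to $|x|$.
{\em Michigan Math. J.}, 11:11--14, 1964.

\bibitem{RM19}
Y.~A. Rovba and V.~Yu. Medvedeva.
On rational interpolation of the function $|x|^\alpha$ at an extended system of
Chebyshev--Markov nodes (in Russian).
{\em Proc. Natl. Acad. Sci. Belarus, Phys. Math. Ser.}, 55(4):391--405, 2019.

\bibitem{SS95}
E.~B. Saff and H.~Stahl.
Asymptotic distribution of poles and zeros of best rational approximants to $x^\alpha$ on
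$[0,1]$.
{\em Banach Center Publ.}, 31:329--348, 1995.

\bibitem{Sta93}
H.~Stahl.
Best uniform rational approximation of $x^\alpha$ on $[0,1]$.
{\em Bull. Amer. Math. Soc.}, 28(1):116--122, 1993.

\bibitem{Sta03}
H.~Stahl.
Best uniform rational approximation of $x^\alpha$ on $[0,1]$.
{\em Acta Math.}, 190(2):241--306, 2003.

\bibitem{Factor2}
{\em The factor of 2 in rational approximation}.
Preprint, arXiv:2612.10706, 2026.

\bibitem{Tur50}
P.~Tur\'an.
On the theory of the mechanical quadrature.
{\em Acta Sci. Math. (Szeged)}, 12:30--37, 1950.

\bibitem{Vya80}
N.~S. Vyacheslavov.
On the approximation of $x^\alpha$ by rational functions.
{\em Math. USSR Izv.}, 16:83--101, 1981.

\bibitem{XZ26}
F.~Xue and T.~Zhang.
Uniform Chebyshev asymptotics for repeated-pole rational approximation of the exponential.
Preprint, arXiv:2609.21028, 2026.

\end{thebibliography}

\end{document}
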